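\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newenvironment{Note}{\par\medskip\noindent\em\small Note: }{\par\medskip}

\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{\LARGE\bf A Short Proof that Optimal Binary AIFV-$2$ Codes
Can Be Constructed in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary AIFV-$2$ codes can compress a memoryless source better than Huffman
codes by switching between two code trees and allowing the decoder a delay of
two bits. Golin and Harb proved that, for $n$ symbols whose probabilities are
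$b$-bit binary fractions, an optimal such code can be constructed in $O(n^5b)$
time, counting arithmetic on $O(b)$-bit numbers at unit cost. They later
reduced this to $O(n^3b)$. Their proof locates the exact intersection of two
lower envelopes and relies on two separately derived dynamic programs.

This paper gives a short, self-contained proof of the $O(n^3b)$ bound in the
same model. We first observe that the intersection never has to be found:
wherever the envelopes are close enough, their trees already form an optimal
code. We then replace both dynamic programs, and the range minimum queries
used to speed them up, by a single recurrence with three terms. Applying
parametric search to this recurrence also yields a strongly polynomial
algorithm that uses $O(n^4\log n)$ arithmetic operations.
\end{abstract}

\section{INTRODUCTION}

Huffman's algorithm finds the best code for a memoryless source as long as the
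encoder has one code tree and the decoder must recognize each codeword the
moment it ends. {\em Almost Instantaneous Fixed-to-Variable} (AIFV) codes,
introduced in \cite{YW} and refined in \cite{YTH}, lift both restrictions. A
binary AIFV-$2$ code has two trees and a decoding delay of at most two bits.
This lowers the worst-case redundancy from $1$ to $1/2$ \cite{HYH}.

The two trees cannot be optimized separately, because each affects how often
the other is used. \cite{YTH} decoupled them by charging a penalty $x$ for
every symbol that sends the encoder to the second tree, and gave an iterative
procedure for adjusting $x$. For fixed $x\in[0,1]$, \cite{IY} found the
cheapest tree of each type by an $O(n^5)$ time Dynamic Program (DP), where $n$
is the number of source symbols.

The first polynomial bound for the whole problem is due to Golin and Harb
\cite{GH}. They viewed the correct penalty as the intersection of two lower
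envelopes of lines and found it, by either binary search or the ellipsoid
method, with $O(b)$ calls to the DPs. Here every probability is a $b$-bit
binary fraction. This gave an $O(n^5b)$ time algorithm. In \cite{RMQ} they
derived new DPs and evaluated them with two-dimensional range minimum queries,
lowering the total to $O(n^3b)$. Later work \cite{GP,DGZ} extended the
geometric approach to codes with more trees.

The main result of this paper is a short proof of the $O(n^3b)$ bound, and
hence of the $O(n^5b)$ bound of \cite{GH}. As in those papers, arithmetic on
$O(b)$-bit numbers takes unit time. The proof uses no outside results. It
keeps the penalty of \cite{YTH} and the binary search of \cite{GH}, and makes
two changes.

The first is to round the {\em cost of the code} instead of the {\em penalty}.
The gap between the envelopes at any $x$ bounds how far the trees found there
are from optimal, and distinct costs cannot be very close. The search can
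therefore just stop. There is no need to show that the intersection is unique,
to exclude degenerate trees, to separate the breakpoints of the envelopes, or
to compute the intersection.

The second is to build a tree by small moves instead of a whole level at a
time. Each table entry then depends on three others instead of $\Theta(n^2)$
others, so the DP runs in $O(n^3)$ time with no speedup technique. One table
serves both trees.

Section~\ref{sec:prelim} defines the problem and credits the ideas that we
borrow. Section~\ref{sec:env} proves the two facts needed about the envelopes.
Section~\ref{sec:alg} gives the search and the DP. It ends with a strongly
polynomial variant, which \cite{GH} had asked for.
Section~\ref{sec:conc} lists open questions.

\section{Preliminaries and Previous Work on Binary AIFV-$2$ codes}
\label{sec:prelim}

A memoryless source emits symbols $a_1,\ldots,a_n$, $n\ge2$, with
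probabilities $p_1\ge\cdots\ge p_n>0$. Each $p_j$ is an integer multiple of
$2^{-b}$, so $n\le 2^b$.

In a code tree \cite{YTH,GH}, symbols are placed at {\em leaves} and at
{\em master nodes}. The only way down from a master node is along $00$,
through a {\em slave node}. In the second tree of a code, the only ways down
from the root are along $1$ and $01$. We record a tree by giving each symbol
$a_j$ its {\em codeword} $c_j\in\{0,1\}^*$, possibly empty, and a {\em mark}
$m_j$, equal to $0$ at a leaf and $1$ at a master node.

\begin{defn}
$\T_0$ is the set of lists $T=(c_j,m_j)_{j=1}^n$ such that, for all $j\ne k$,
\begin{equation}
\text{if $c_j$ is a prefix of $c_k$, then $m_j=1$ and $c_j00$ is a prefix of $c_k$.}
\tag{P}
\end{equation}
$\T_1$ is the set of $T\in\T_0$ in which every codeword begins with $1$ or
$01$. A {\em binary AIFV-$2$ code} is a pair $(T_0,T_1)\in\T_0\times\T_1$.
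\end{defn}

Every code tree gives such a list. To draw a list as a tree, take all prefixes
of the codewords and of the words $c_j00$ with $m_j=1$ (for the second tree,
also of $1$ and $01$). The slave nodes are the words $c_j0$ with $m_j=1$ (for
the second tree, also $0$). Any other internal node that has no symbol and
lacks a child receives an unused leaf there. The definition in \cite{GH}
permits unused leaves; the Note after Theorem~\ref{thm:main} shows how to
remove them.

The encoder starts in $T_0$. After writing the codeword of a symbol with mark
$m$, it encodes the next symbol with $T_m$. For a tree $T$, set
\[
L(T)=\sum_j p_j|c_j|,\qquad q_1(T)=\sum_j p_jm_j,\qquad q_0(T)=1-q_1(T).
\]
The long-run fraction of symbols encoded with $T_1$ is
\[
\pi=\frac{q_1(T_0)}{q_1(T_0)+q_0(T_1)},
\]
where $\pi=0$ whenever $q_1(T_0)=0$, since the encoder then never leaves
$T_0$. In all cases
\begin{equation}
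\label{eq:balance}
(1-\pi)\,q_1(T_0)=\pi\,q_0(T_1).
\end{equation}
A code is {\em optimal} if it minimizes the average codeword length
\[
L_{AIFV}(T_0,T_1)=(1-\pi)L(T_0)+\pi L(T_1).
\]

Several ideas used below are old. When the gap between the envelopes is zero,
Lemma~\ref{lem:close} is the optimality criterion of \cite{YTH}. Its error
estimate is the two-state case of Odoni's bounds for Markov decision processes
\cite{Odoni,HT}. Stopping a binary search below the spacing of the possible
values is standard in ratio optimization \cite{Lawler}. Describing a partial
tree by counts of nodes on consecutive levels comes from \cite{GR}, and was
applied to AIFV codes, with symbols in the same sorted order, in
\cite{IY,RMQ}. Placing one leaf per move is a folklore device for ordinary
Huffman trees.

\section{Lower Envelopes and Approximate Intersections}
\label{sec:env}

For $x\in[0,1]$ and $s\in\{0,1\}$, define
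\[
\Cost_x(T)=L(T)+x\,q_1(T),\qquad F_s(x)=\min_{T\in\T_s}\Cost_x(T).
\]
The minimum exists because only finitely many trees have cost below any given
bound. Call a tree attaining it {\em $x$-cheapest} in $\T_s$. The envelopes of
\cite{GH} are $F_0(x)$ and $F_1(x)-x$. We only need the gap between them,
\[
h(x)=F_1(x)-x-F_0(x).
\]

\begin{lem}
\label{lem:close}
Let $x\in[0,1]$ satisfy $|h(x)|<2^{-3b-2}$, and let $T_0,T_1$ be $x$-cheapest
in $\T_0,\T_1$. Then $(T_0,T_1)$ is an optimal code.
\end{lem}

\begin{proof}
Let $(T_0',T_1')$ be any code, and let $\pi'$ be its value of $\pi$. By
\eqref{eq:balance}, the penalties cancel in the first line of
\begin{align*}
L_{AIFV}(T_0',T_1')&=(1-\pi')\,\Cost_x(T_0')+\pi'\bigl(\Cost_x(T_1')-x\bigr)\\
&\ge F_0(x)+\pi' h(x).
\end{align*}
For $(T_0,T_1)$ the same calculation holds with equality. Therefore
\begin{equation}
\label{eq:gap}
L_{AIFV}(T_0,T_1)-L_{AIFV}(T_0',T_1')\le(\pi-\pi')\,h(x)\le|h(x)|<2^{-3b-2}.
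\end{equation}
All the numbers $2^bL(T)$ and $2^bq_s(T)$ are integers. So, for every code,
$2^bL_{AIFV}$ is a fraction with denominator at most $2^{b+1}$. Two distinct
such fractions differ by at least $2^{-2b-2}$. Hence the left side of
\eqref{eq:gap} cannot be positive.
\end{proof}

\begin{lem}
\label{lem:sign}
$h(0)\ge0\ge h(1)$, and $h(l)-h(r)\le2(r-l)$ for $0\le l\le r\le1$.
\end{lem}

\begin{proof}
Since $\T_1\subseteq\T_0$, we have $F_0\le F_1$, so $h(0)\ge0$. Writing a $1$
in front of every codeword turns a tree in $\T_0$ into a tree in $\T_1$ and
adds $1$ to its cost. Thus $F_1\le F_0+1$, so $h(1)\le0$. Finally, each $F_s$
is a minimum of lines with slopes in $[0,1]$. Hence $F_1(l)\le F_1(r)$ and
$F_0(r)\le F_0(l)+(r-l)$, which give the last claim.
\end{proof}

\section{An $O(n^3b)$ time algorithm for constructing binary AIFV-$2$ codes}
\label{sec:alg}

\subsection{An $O(b)$ step Binary Search}
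\label{sec:search}

\begin{algorithm}[h]
\caption{Constructing an optimal binary AIFV-$2$ code}
\label{alg:main}
\begin{algorithmic}[1]
\State $x\leftarrow0$
\For{$k=1,\ldots,3b+4$}
  \State {\bf if} $h(x+2^{-k})\ge0$ {\bf then} $x\leftarrow x+2^{-k}$
\EndFor
\State \Return any $x$-cheapest trees $T_0\in\T_0$ and $T_1\in\T_1$
\end{algorithmic}
\end{algorithm}

\begin{lem}
\label{lem:search}
Algorithm~\ref{alg:main} only uses penalties in $[0,1]$, and it returns an
optimal code.
\end{lem}

\begin{proof}
After $k$ steps, $[x,x+2^{-k}]\subseteq[0,1]$ and $h(x)\ge0\ge h(x+2^{-k})$.
This holds for $k=0$ by Lemma~\ref{lem:sign}, and Line~3 preserves it. At the
end, again by Lemma~\ref{lem:sign},
\[
0\le h(x)\le h(x)-h(x+2^{-3b-4})\le2^{-3b-3},
\]
so Lemma~\ref{lem:close} applies.
\end{proof}

A reader who takes the DPs of \cite{IY} as given, as \cite{GH} does, now has
the $O(n^5b)$ bound. The next subsection replaces those DPs.

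\subsection{An $O(n^3)$ time Dynamic Program}
\label{sec:dp}

Fix $x\in[0,1]$ and write $W_i=\sum_{j>i}p_j$. We take a tree apart from the
top. What remains at any moment is a forest whose roots lie on two consecutive
levels.

\begin{defn}
An {\em $(i,u,v)$-forest} consists of $u$ {\em upper} and $v$ {\em lower}
trees, possibly empty, among which $a_{i+1},\ldots,a_n$ are distributed. Each
of these symbols has a codeword $c_j$ and a mark $m_j$, and {\rm(P)} holds
within each tree. The {\em level} $d_j$ of $a_j$ is $|c_j|$ in an upper tree
and $|c_j|+1$ in a lower tree. The {\em cost} of the forest is
$\sum_{j>i}p_j(d_j+xm_j)$. $\OPT(i,u,v)$ is the least such cost, or $\infty$
if there is no such forest.
\end{defn}

A tree in $\T_0$ is a $(0,1,0)$-forest. A tree in $\T_1$ is an upper tree
hanging from $1$ together with a lower tree hanging from $01$, and its
codeword lengths exceed the levels by one. Thus
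\begin{equation}
\label{eq:read}
F_0(x)=\OPT(0,1,0),\qquad F_1(x)=1+\OPT(0,1,1).
\end{equation}
Two boundary cases are immediate. If $i+u\ge n$ then $\OPT(i,u,v)=0$, because
each symbol can be a leaf at its own upper root. If $i<n$ then
$\OPT(i,0,0)=\infty$.

\begin{lem}
\label{lem:rec}
If $i+u<n$ and $u+v>0$, then
\begin{equation}
\label{eq:rec}
\OPT(i,u,v)=\min\left\{
\begin{array}{lr}
\OPT(i+1,\,u-1,\,v) & {\rm(a)}\\[2pt]
\OPT(i,\,u-1,\,v+2) & {\rm(b)}\\[2pt]
\OPT(i+u,\,v,\,u)+x\,(W_i-W_{i+u})+W_{i+u} & {\rm(c)}
\end{array}\right.
\end{equation}
where {\rm(a)} and {\rm(b)} are omitted if $u=0$.
\end{lem}

\begin{proof}
Each term corresponds to a move on an $(i,u,v)$-forest.
\begin{itemize}
\item[(a)] {\em Some upper root is a leaf carrying $a_{i+1}$.} By (P), its
tree has no other symbol. Delete that tree. The cost is unchanged.
\item[(b)] {\em Some upper root carries no symbol.} Replace its tree by its
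two (possibly empty) subtrees, as lower trees. The cost is unchanged.
\item[(c)] {\em The $u\ge0$ upper roots are master nodes carrying
$a_{i+1},\ldots,a_{i+u}$.} By (P), every other codeword in an upper tree
begins with $00$. Delete these $u$ symbols and the leading $00$'s, and
exchange the labels ``upper'' and ``lower''. The deleted symbols cost
$x(W_i-W_{i+u})$. Every remaining level decreases by one, which saves a
further $W_{i+u}$.
\end{itemize}
Each move can be run backwards from any forest of the resulting type. This
proves ``$\le$'' in \eqref{eq:rec}.

For ``$\ge$'', take a cheapest $(i,u,v)$-forest. The factor $d_j+xm_j$ is $0$
at a leaf on level $0$, is $x\in[0,1]$ at a master node on level $0$, and is
at least $1$ everywhere else. The $p_j$ are nonincreasing. So, by permuting
the symbols among the occupied nodes, we may assume that the leaves on level
$0$ carry the first symbols and the master nodes on level $0$ carry the next
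ones. If some upper root is a leaf with a symbol, (a) applies. If some upper
root has no symbol, (b) applies. Otherwise (c) applies.
\end{proof}

\begin{example}
Take codewords $0,\,10,\,11,\,1100$, with only $11$ at a master node. This
tree is taken apart by the moves
\begin{align*}
(0,1,0)&\xrightarrow{\rm b}(0,0,2)\xrightarrow{\rm c}(0,2,0)
\xrightarrow{\rm a}(1,1,0)\xrightarrow{\rm b}(1,0,2)\\
&\xrightarrow{\rm c}(1,2,0)\xrightarrow{\rm a}(2,1,0)
\xrightarrow{\rm c}(3,0,1)\xrightarrow{\rm c}(3,1,0).
\end{align*}
Their costs add up to $W_0+W_1+(xp_3+W_3)+W_3=p_1+2p_2+2p_3+4p_4+xp_3$.
\end{example}

\begin{lem}
\label{lem:time}
For any $x\in[0,1]$, the value $h(x)$ and $x$-cheapest trees in $\T_0$ and
$\T_1$ can be found with $O(n^3)$ operations.
\end{lem}

\begin{proof}
Let $S$ be the set of the $O(n^3)$ triples of nonnegative integers with
$i+u<n$ and $0<2u+v<2n$. It contains $(0,1,0)$ and $(0,1,1)$. Every move from
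$S$ leads into $S$ or to a boundary case. Indeed, (a) and (b) do not increase
$2u+v$, and (c) leads to $(i+u,v,u)$, which is a boundary case unless
$i+u+v<n$, and then $2v+u<2n$.

Define the {\em rank} of $(i,u,v)$ to be $4i+3u+2v$. It is less than $8n$ on
$S$, and the three moves increase it by $1$, $1$ and $3u+v>0$. So we can fill
in $\OPT$ on $S$ in order of decreasing rank, in $O(1)$ time per entry. Then
\eqref{eq:read} gives $h(x)$. To obtain each tree, follow the minimizing
moves, at most $8n$ of them, to a boundary case and run them backwards. This
takes $O(n^2)$ time.
\end{proof}

\begin{thm}
\label{thm:main}
For a memoryless source with $n\ge2$ symbols whose probabilities are positive
multiples of $2^{-b}$, an optimal binary AIFV-$2$ code can be constructed with
$O(n^3b)$ operations on $O(b)$-bit numbers.
\end{thm}

\begin{proof}
Algorithm~\ref{alg:main} is correct by Lemma~\ref{lem:search}, and it uses
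Lemma~\ref{lem:time} $3b+5$ times. Each move costs at most $1$, so every
finite table entry is at most $8n\le2^{b+3}$. It is also a multiple of
$2^{-4b-4}$, and so has $O(b)$ bits.
\end{proof}

\begin{Note}
If unused leaves are forbidden, tidy the output as follows. If node $1$ or
$01$ of $T_1$ is an unused leaf, move to it a symbol with a longest codeword;
that codeword had length at least $2$, since $n\ge2$. Then turn every master
node with no symbol below it into a leaf. Replace every two-child node with
symbols on only one side by the subtree on that side. No codeword gets longer
and no master node is created. The trees are thus still $x$-cheapest, and
Lemma~\ref{lem:close} still shows that they are optimal.
\end{Note}

\subsection{An $O(n^4\log n)$ time Strongly Polynomial Algorithm}
\label{sec:strong}

This subsection is not needed for Theorem~\ref{thm:main}. Recurrence
\eqref{eq:rec} only adds and compares affine functions of $x$, so Megiddo's
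parametric search \cite{Meg79,Meg83} can take the place of the binary search.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, an optimal binary AIFV-$2$
code can be constructed with $O(n^4\log n)$ arithmetic operations and
comparisons on $O(b)$-bit numbers.
\end{cor}

\begin{proof}
Fill in the table by decreasing rank, treating $x$ as an unknown. Maintain an
interval $[l,r]$, initially $[0,1]$, such that $h(l)\ge0\ge h(r)$ and every
finished entry is a known affine function of $x$ on $[l,r]$.

Each of the $O(n^2)$ entries of the next rank is a minimum of at most three
known affine functions. Sort $l$, $r$ and the $O(n^2)$ points between them at
which two distinct functions of the same entry cross. Binary search in this
list, with $O(\log n)$ evaluations of $h$, finds consecutive points $l'<r'$
with $h(l')\ge0\ge h(r')$. All the new entries are affine on $[l',r']$, which
becomes the new interval.

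After at most $8n$ ranks, $h$ itself is affine on $[l,r]$. Solve $h(x)=0$
there and return $x$-cheapest trees, which are optimal by
Lemma~\ref{lem:close}. The work is dominated by $O(n\log n)$ uses of
Lemma~\ref{lem:time}. All coefficients are multiples of $2^{-b}$ of magnitude
$O(n)$, so every number that arises is a ratio of $O(b)$-bit integers.
\end{proof}

\section{Conclusion and Future Directions}
\label{sec:conc}

The polynomial time construction of optimal binary AIFV-$2$ codes follows from
one inequality, \eqref{eq:gap}, and one recurrence, \eqref{eq:rec}. The
$O(n^3b)$ bound obtained this way matches that of \cite{RMQ} and does not
improve it. It would be interesting to know whether \eqref{eq:rec} can be
evaluated without filling in a cubic table, since that would speed up
Algorithm~\ref{alg:main} directly.

Nothing here is claimed for binary AIFV-$m$ codes with $m>2$ trees. Those have
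$m-1$ penalties, and the polynomial algorithms of \cite{GP,DGZ} use the
ellipsoid method or nested binary searches. A natural next question is whether
an analogue of Lemma~\ref{lem:close} can shorten those proofs as well.

\end{document}
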